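\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem*{spanass}{Assumption SPAN}
\newtheorem*{regass}{Assumption REG}
\theoremstyle{definition}
\newtheorem*{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newtheorem*{notation}{Notation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\title{Omitted Variables in Gaussian Piecewise Affine SVARs:\\ When One Series Is Generically Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

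\begin{document}
\maketitle

\begin{abstract}
\noindent We consider piecewise affine (endogenously regime-switching) structural VARs with Gaussian shocks and known lag order, in which only some of the variables are observed. There are then more shocks than series, and the model is not invertible. For stable specifications whose regimes are cut out by given hyperplanes, we find a necessary and sufficient condition for the responses of the observed series to \emph{all} the shocks to be generically identified up to one orthogonal matrix. The condition is that the observed variables and the indices that determine the regimes should together span the system. Thus an omitted variable is harmless if it has a threshold of its own, and if every omitted variable has one, a single series is generically enough. Among spanning models that satisfy explicit, generic regularity conditions, the number of shocks and the regime structure are also identified, whatever the distribution of the initial state. If such a model is stable, an external instrument point identifies the absolute scale of the responses to its shock.
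\end{abstract}

\section{Introduction}

Structural analysis with a vector autoregression (SVAR), as practised since Sims (1980), starts from a system
\begin{equation}\label{eq:lin}
\Phi_0z_t=c+\sum_{i=1}^k\Phi_iz_{t-i}+\eps_t
\end{equation}
in which $p$ orthonormal shocks drive $p$ variables. Two obstacles separate the data from the impulse responses. The first is that \eqref{eq:lin} can be premultiplied by any orthogonal matrix $Q$. There is by now a large stock of restrictions for choosing $Q$.

The second obstacle is that we seldom observe everything that belongs in $z_t$. Slack, expectations and the tightness of credit constraints are familiar examples. If we see only a subvector $y_t$ of dimension $n<p$, the shocks cannot be recovered from the data: the model is \emph{not invertible} (Hansen and Sargent, 1991; Lippi and Reichlin, 1994; Fern\'andez-Villaverde et al., 2007). The consequence may be put informally as follows.
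\begin{enumerate}[leftmargin=2cm,rightmargin=1cm]
\item[(NI)] In a stable Gaussian linear SVAR with an omitted variable, the data are generically consistent with a continuum of impulse response functions that are not rotations of one another.
\end{enumerate}
No restriction on $Q$ can repair this. An external instrument recovers the \emph{relative} responses to one shock (Stock and Watson, 2018), but in general only bounds their scale, and hence the importance of that shock (Plagborg-M\o ller and Wolf, 2022).

Duffy and Mavroeidis (2026), henceforth DM, have shown that nonlinearity does not worsen the first obstacle. In the model
\begin{equation}\label{eq:intro}
f_0(z_t)=\sum_{i=1}^kf_i(z_{t-i})+\eps_t ,
\end{equation}
and in a non-separable version of it, they prove under weak regularity conditions that $Q$ remains the only indeterminacy. For applied work they propose taking the $f_i$ to be piecewise affine, so that the regime is determined jointly with $z_t$, as in the models of occasionally binding constraints of Mavroeidis (2021) and Aruoba et al.\ (2022). Their theorem requires all of $z_t$ to be observed, and so leaves the second obstacle in place.

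We show that endogenous regime switching can remove the second obstacle, and we determine exactly when it does. Call $a^\top z_t$ a \emph{threshold index} if $a$ is normal to a boundary between two regimes. Neither these indices nor the regimes need be observed. For a stable piecewise affine SVAR with Gaussian shocks, known lag order and regimes cut out by given hyperplanes, we prove (Theorem~\ref{thm:iff}):
\begin{enumerate}[leftmargin=2cm,rightmargin=1cm]
\item[(ID)] The responses of $y_t$ to all $p$ shocks are generically identified up to one orthogonal matrix if, and only if, $y_t$ and the threshold indices together span $z_t$.
\end{enumerate}
A linear SVAR has no threshold indices, so every variable must be observed; this is (NI). In the piecewise linear SVAR of DM with $p$ independent indices, any one series is enough. In their bivariate model of the Phillips curve, inflation alone generically identifies the responses of inflation to both shocks, up to $Q$.

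The sufficiency half of (ID) rests on Theorem~\ref{thm:main}. That theorem compares any two spanning models with the same lag order that satisfy a list of explicit regularity conditions. They may have different numbers of omitted variables, different regimes and arbitrary initial distributions. If they agree on the law of $3k+2$ consecutive observations, then they differ only by $Q$ and by the way the omitted variables are measured. Corollary~\ref{cor:iv} adds that, in stable models of this kind, an external instrument point identifies the scale that a linear model only bounds.

The main difficulty is that the omitted variables are persistent. Their distribution at the start of any stretch of data is unknown, and has no closed form even under stationarity. We remove it by continuing the joint density analytically in a single observation. Far along the imaginary axis, the integral over the omitted variables concentrates on points where regime boundaries meet. The data thereby reveal the law of the future conditional on one exact value of the latent state.

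Earlier results cover different ground. Gouri\'eroux, Monfort and Renne (2020) identify non-invertible linear models through non-Gaussianity, with as many series as shocks. The nonlinear autoregressions of Gouri\'eroux and Lee (2025) and Virolainen (2026) map shocks one-to-one into the current variables. Kivva et al.\ (2022) and Balsells-Rodas, Wang and Li (2024) identify piecewise affine transformations of latent Gaussian mixtures, under an injectivity condition that fails when $n<p$. The shadow rate in Mavroeidis (2021) is latent only while the constraint binds. Hu and Shum (2012) identify Markov models with a latent state, assuming that certain conditional expectation operators are injective. The closest antecedents of our matching argument are static: a bivariate normal law is identified by the distribution of its minimum or maximum (Basu and Ghosh, 1978; Heckman and Honor\'e, 1990).

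Unlike DM, we use both Gaussianity and the piecewise affine form. By (NI), Gaussianity achieves nothing here without the regime switching.

\begin{notation}
$e_i$ is the $i$th coordinate vector, $\|\cdot\|$ the Euclidean norm, and $\phi$ the $N[0,I_p]$ density. A rigid motion is a map $\gamma(w)=Qw+\gamma_0$ with $Q$ orthogonal. Objects belonging to a second model carry a tilde.
\end{notation}

\section{Observational equivalence and identification}

Throughout, $z_t=(y_t^\top,x_t^\top)^\top$, where $y_t\in\R^n$ is observed, $x_t\in\R^q$ is omitted, $n\ge1$, $q\ge0$ and $p=n+q$. The lag order is $k\ge1$, and $\bs z_t=(z_t,\dots,z_{t-k+1})$ is the state.

\subsection{The linear SVAR: a brief review}

To see the source of (NI), take $k=1$ and $q\ge1$. Write the reduced form as $z_t=Az_{t-1}+u_t$, with $u_t\sim N[0,\Sigma]$. For small $\delta>0$ we may split $u_t=Ae_p\nu_{t-1}+u_t^\circ$ into independent Gaussian parts, with $\nu_{t-1}\sim N[0,\delta]$. Then $\tilde z_t=z_t+e_p\nu_t$ satisfies
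\[
\tilde z_t=A\tilde z_{t-1}+(u_t^\circ+e_p\nu_t).
\]
This is another Gaussian VAR with exactly the same $y_t$. Part of tomorrow's surprise has been relabelled as news carried by today's omitted variable. If that variable enters the equations for $y_t$, the impact variance of $y_t$ has changed, which no rotation can do. The construction needs the omitted variable to enter linearly: if it had a threshold, adding $\nu_t$ would sometimes change the regime.

\subsection{The piecewise affine SVAR with omitted variables}

A \emph{partition} $\mathscr P$ is a finite collection of closed, full-dimensional convex polyhedra, the \emph{regimes}, that cover $\R^p$ and meet only in common faces. A \emph{face} of $\mathscr P$ is a nonempty face of some regime, possibly the regime itself. By a \emph{model} we mean
\begin{equation}\label{eq:model}
f_0(z_t)=\sum_{i=1}^kf_i(z_{t-i})+\eps_t,\qquad \eps_t\sim_{\text{i.i.d.}}N[0,I_p],\qquad t\ge1,
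\end{equation}
where each $f_i:\R^p\to\R^p$ is continuous and is affine on each regime, and $f_0$ is a bijection. Intercepts are absorbed into the $f_i$. The initial state $\bs z_0$ is independent of $\{\eps_t\}_{t\ge1}$, and its distribution is unrestricted.

Let $\Phi_0^\sigma$ be the Jacobian of $f_0$ on regime $\sigma$. Since $f_0$ is bijective, the $\det\Phi_0^\sigma$ are nonzero and share a sign. With $w_t=f_0(z_t)$, the model becomes
\begin{equation}\label{eq:rf}
y_t=h(w_t),\qquad w_t=F(w_{t-1},\dots,w_{t-k})+\eps_t,
\end{equation}
where $h=[I_n,0]f_0^{-1}$ and $F(w_1,\dots,w_k)=\sum_{i\ge1}f_i(f_0^{-1}(w_i))$. The impact multipliers of $y_t$ in regime $\sigma$ are $H^\sigma=[I_n,0](\Phi_0^\sigma)^{-1}$.

Two models are \emph{equivalent} if $p=\tilde p$ and there is a rigid motion $\gamma(w)=Qw+\gamma_0$ such that
\begin{equation}\label{eq:equiv}
\tilde h\circ\gamma=h,\qquad \tilde F(\gamma(w_1),\dots,\gamma(w_k))=\gamma(F(w_1,\dots,w_k)).
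\end{equation}
In that case $\chi=\tilde f_0^{-1}\circ\gamma\circ f_0$ leaves $y$ unchanged, and $\tilde z_t=\chi(z_t)$ solves the second model with shocks $Q\eps_t$. So $\chi$ merely remeasures the omitted variables. The responses of $y_t$ agree up to the one matrix $Q$, at every horizon, from corresponding states, and for shocks of every size and sign.

\begin{example}[Phillips curve with unobserved slack]
DM estimate a model for inflation and labour market tightness that has a kink where log tightness is zero. Let $y_t$ be inflation, and suppose that log tightness $x_t$ is not observed. With $x^+=\max\{x,0\}$ and $x^-=\min\{x,0\}$, their model reads
\begin{equation}\label{eq:pc}
\sum_{i=0}^k\bigl(b_iy_{t-i}+\psi_i^+x_{t-i}^++\psi_i^-x_{t-i}^-\bigr)=c+\eps_t,\qquad b_i,\psi_i^\pm,c\in\R^2 .
\end{equation}
There are two shocks and one series.
\end{example}

Our substantive condition concerns only the partition.

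\begin{spanass}
The vectors $e_1,\dots,e_n$ and the normals to the facets of the regimes together span $\R^p$.
\end{spanass}

The remaining conditions exclude coincidences among the coefficients, and need some notation. Put $g_0=f_0$ and $g_i=-f_i$ for $i\ge1$, so that $\eps_t=\sum_{i=0}^kg_i(z_{t-i})$.

\emph{Faces.} The \emph{slice} of a face $\tau$ is $\tau(y)=\{x:(y,x)\in\tau\}$. A face is \emph{full} if its slice is nonempty for an open set of $y$. A full face is a \emph{corner} if it has dimension $n$, and an \emph{edge} if it has dimension $n+1$. For a corner $a$, let $z_a(y)$ be the point of its affine hull that lies above $y$. Whenever $z$ is constrained to the affine hull of a face, $g_i(z)$ is computed from the affine formula valid on that face.

\emph{Fit along a path.} Place each of $z_{1-k},\dots,z_0$ on a corner, as $z_t=z_{a_t}(y_t)$. For a \emph{path} $\bs\tau=(\tau_1,\dots,\tau_{k+1})$ of full faces, let
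\[
V_{\bs\tau}=\min\Bigl\{\tfrac12\textstyle\sum_{t=1}^{k+1}\|\eps_t\|^2:\ (y_t,x_t)\text{ lies in the affine hull of }\tau_t,\ 1\le t\le k+1\Bigr\},
\]
the minimum being over $x_1,\dots,x_{k+1}$. This is a quadratic polynomial in $(y_{1-k},\dots,y_{k+1})$.

\emph{Moving one observation along a corner.} For a corner $a$, let $b_{a,i}$ be the derivative of $g_i(z_a(y))$ with respect to the first element of $y$, with $b_{a,i}=0$ for $i\notin\{0,\dots,k\}$. For $|j|\le k$, and for a sequence of corners $\bs a=(a_{-k},\dots,a_k)$, define
\[
\vartheta_{a,j}(z)=\sum_{i=0}^kb_{a,i+j}^\top g_i(z),\qquad
\omega_{\bs a}(y_{-k},\dots,y_k)=\sum_{j=-k}^k\vartheta_{a_0,j}(z_{a_j}(y_j)).
\]
For a corner $c$ and a regime $\sigma\supseteq c$, take the tangent cone of $\sigma(y)$ at its vertex $c(y)$, for $y$ interior to the projection of $c$. Cut this cone, once and for all, into simplicial cones generated by its own extreme rays $u_1,\dots,u_q$. For a scalar piecewise affine function $\vartheta$, put
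\[
S_c(\vartheta)=\sum_{\sigma\supseteq c}|\det\Phi_0^\sigma|\sum_{(u_1,\dots,u_q)}\frac{|\det[u_1,\dots,u_q]|}{\prod_{l=1}^q\partial_{u_l}\vartheta},
\]
where $\partial_u\vartheta$ is the slope of $\vartheta$ on $\sigma$ in the direction $(0,u)$. If $q=0$, the inner sum is $1$.

\begin{regass}\leavevmode
\begin{enumerate}[label=\upshape\arabic*.]
\item The impact covariances $\Omega^\sigma=H^\sigma H^{\sigma\top}$ are pairwise distinct across regimes.
\item The range of $F$ lies in no hyperplane.
\item For any initial corners and any paths $\bs\tau\ne\bs\tau'$, the difference $V_{\bs\tau}-V_{\bs\tau'}$ depends on $(y_1,\dots,y_{k+1})$.
\item For all corners $a,c$ and all $|j|\le k$, the function $\vartheta_{a,j}$ has nonzero slope along the slices of every edge, and $S_c(\vartheta_{a,j})\neq0$.
\item The affine functions $\omega_{\bs a}$ and $\omega_{\bs a'}$ differ whenever $z_{a_j}\not\equiv z_{a_j'}$ for some $j$.
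\end{enumerate}
\end{regass}

\begin{rem}
(i) REG is a finite list of algebraic inequations in the coefficients. It is unaffected by rotating the system. Proposition~\ref{prop:gen} shows that it holds generically.

(ii) When there are several regimes, REG.1 requires $f_0$ itself to be nonlinear. It is therefore endogenous switching, in the sense of DM, that we exploit. REG.2 is a weak form of their rank condition.

(iii) In \eqref{eq:pc}, the only corner is the line $x=0$, and the edges are the two regimes. Hence REG.5 is vacuous. With $\lambda_j^\pm=\sum_ib_{i+j}^\top\psi_i^\pm$, REG.4 says that $\lambda_j^\pm\ne0$ and $\det[b_0,\psi_0^+]/\lambda_j^+\ne\det[b_0,\psi_0^-]/\lambda_j^-$ for $|j|\le k$.
\end{rem}

Our first main result, proved in Appendix~\ref{app:main}, is as follows.

\begin{thm}\label{thm:main}
Consider two models of the form \eqref{eq:model} with the same $n$ and $k$, each satisfying SPAN and REG. Their dimensions and partitions may differ. There exist initial distributions under which they imply the same law for $(y_1,\dots,y_{3k+2})$ if and only if they are equivalent.
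\end{thm}

\begin{rem}
(i) The number of shocks is thus identified among such models. So is the regime structure. Indeed \eqref{eq:equiv} preserves impact covariances, so by REG.1 the map $\chi$ carries each regime affinely onto a regime.

(ii) The initial distributions are arbitrary and may differ between the two models. The theorem covers stationary solutions, and equally models with stochastic trends. It draws nothing from an assumed starting value.

(iii) The realised shocks cannot be recovered from $\{y_t\}$ when $q\geq1$. What is identified is the way in which they act on $\{y_t\}$.

(iv) Both models are required to be regular. This is identification on a generic subset of the parameter space, as in Anderson et al.\ (2016). Theorem~\ref{thm:iff} drops the requirement on the second model, within a given stable specification.

(v) We make no claim about estimation. Linear models are limits of regular ones, so identification should be expected to be weak when the regimes are nearly alike.
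\end{rem}

\begin{example}[Phillips curve with unobserved slack; ctd]
SPAN holds in \eqref{eq:pc}, since $x_t$ is the threshold index. Two regular parametrisations with the same law for inflation therefore differ only by $Q$ and by a remeasurement $\tilde x=\alpha^+x^++\alpha^-x^-$, with $\alpha^+\alpha^->0$. Slopes expressed in units of $x_t$ are not identified, as these units are arbitrary in each regime. The responses of inflation to both shocks, in both regimes, are identified up to $Q$. Moreover $\tilde b_0=Qb_0$. The recursive restriction used by DM sets one element of $b_0$ to zero, and so fixes $Q$ up to signs, just as it does when tightness is observed.
\end{example}

\subsection{External instruments}

Call a model \emph{stable} if the map $(w_1,\dots,w_k)\mapsto(F(w_1,\dots,w_k),w_1,\dots,w_{k-1})$ is a contraction in some norm. In the linear case this is the usual condition on the roots. A stable model has exactly one stationary solution, which is a function of current and past shocks.

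Suppose that we also observe a square-integrable instrument $m_t$ for the first shock:
\begin{equation}\label{eq:iv}
\E[m_t\mid\{\eps_s\}_{s\in\mathbb Z}]=\alpha\eps_{1t},\qquad\alpha>0\text{ unknown}.
\end{equation}
In a non-invertible linear model, $\alpha$ is in general only set identified, and this is why the scale of the responses can only be bounded (Plagborg-M\o ller and Wolf, 2022).

\begin{cor}\label{cor:iv}
Let two stable models with the same $n$ and $k$ satisfy SPAN, REG and \eqref{eq:iv}. Suppose that their stationary solutions imply the same law for $\{(y_t,m_t)\}$. Then $\alpha=\tilde\alpha$, and the models are equivalent with $Qe_1=e_1$. In particular, they imply the same joint law for $\{(y_t,\eps_{1t})\}$.
\end{cor}

\section{Which variables must be observed?}

Fix $n$, $p$, $k$ and a partition $\mathscr P$. The tuples $\theta=(f_0,\dots,f_k)$ of continuous functions that are affine on each regime form a finite-dimensional vector space $\mathscr V$. The stable models form a nonempty open subset of it. `Almost every' refers to Lebesgue measure on $\mathscr V$.

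We say that $\mathscr P$ is \emph{convexly generated} if its regimes are the maximal sets on which some convex function is affine. This is so whenever the regimes are the cells cut out by finitely many hyperplanes $a_l^\top z=c_l$: take the function $\sum_l|a_l^\top z-c_l|$. The next two results are proved in Appendix~\ref{app:gen}.

\begin{prop}\label{prop:gen}
If $\mathscr P$ is convexly generated and satisfies SPAN, then the models that violate REG lie in the zero set of a nonzero polynomial on $\mathscr V$.
\end{prop}

\begin{thm}\label{thm:iff}
Let $\mathscr P$ be convexly generated, and let $\Theta\subset\mathscr V$ be a nonempty, connected, open set of stable models of the form \eqref{eq:model}.
\begin{enumerate}[label=\upshape(\roman*)]
\item If SPAN holds, then for almost every $\theta\in\Theta$, every $\tilde\theta\in\Theta$ that implies the same stationary law for $\{y_t\}$ is equivalent to $\theta$.
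\item If SPAN fails, then for almost every $\theta\in\Theta$ there is a continuous path $\tilde\theta_\delta\in\Theta$, for small $\delta\geq0$, that starts at $\theta$ and has the following properties. The stationary law of $\{y_t\}$ is constant along it, while $\tr\tilde\Omega^\sigma$ is strictly increasing for every regime $\sigma$. No two of its members are equivalent.
\end{enumerate}
\end{thm}

\begin{rem}
(i) SPAN is easily checked in the classes discussed by DM. In a piecewise linear SVAR whose regimes are the $2^p$ cones determined by a basis, it holds for any nonempty set of observed variables. In a threshold affine SVAR with the single index $a^\top z_t$, it allows one variable to be omitted, provided that variable has nonzero weight in the index. If every threshold is in an individual variable, it holds exactly when each omitted variable has a threshold.

(ii) Part (ii) shows that nonlinearity elsewhere in the system cannot compensate for one omitted variable that enters linearly. Identification then fails even locally, and even for the impact responses.
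\end{rem}

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Anderson, B.\,D.\,O., M.\ Deistler, E.\ Felsenstein, B.\ Funovits, L.\ Koelbl and M.\ Zamani (2016): Multivariate AR systems and mixed frequency data: g-identifiability and estimation. \emph{Econometric Theory}, 32.
\item Aruoba, S.\,B., M.\ Mlikota, F.\ Schorfheide and S.\ Villalvazo (2022): SVARs with occasionally-binding constraints. \emph{Journal of Econometrics}, 231.
\item Balsells-Rodas, C., Y.\ Wang and Y.\ Li (2024): On the identifiability of switching dynamical systems. arXiv:2305.15925.
\item Basu, A.\,P.\ and J.\,K.\ Ghosh (1978): Identifiability of the multinormal and other distributions under competing risks model. \emph{Journal of Multivariate Analysis}, 8.
\item Beck, M.\ and S.\ Robins (2015): \emph{Computing the Continuous Discretely}, 2nd ed. Springer.
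\item Brion, M.\ (1988): Points entiers dans les poly\`edres convexes. \emph{Annales Scientifiques de l'\'Ecole Normale Sup\'erieure}, 21.
\item Chahrour, R.\ and K.\ Jurado (2018): News or noise? The missing link. \emph{American Economic Review}, 108.
\item Deneufch\^atel, M., G.\,H.\,E.\ Duchamp, V.\ Hoang Ngoc Minh and A.\,I.\ Solomon (2011): Independence of hyperlogarithms over function fields via algebraic combinatorics. In \emph{Algebraic Informatics}. Springer.
\item Duffy, J.\,A.\ and S.\ Mavroeidis (2026): Identification in (endogenously) nonlinear SVARs is easier than you think. arXiv:2604.07718.
\item Fern\'andez-Villaverde, J., J.\,F.\ Rubio-Ram\'irez, T.\,J.\ Sargent and M.\,W.\ Watson (2007): ABCs (and Ds) of understanding VARs. \emph{American Economic Review}, 97.
\item Gouri\'eroux, C.\ and Q.\ Lee (2025): Identification of impulse response functions for nonlinear dynamic models. arXiv:2506.13531.
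\item Gouri\'eroux, C., A.\ Monfort and J.-P.\ Renne (2020): Identification and estimation in non-fundamental structural VARMA models. \emph{Review of Economic Studies}, 87.
\item Hansen, L.\,P.\ and T.\,J.\ Sargent (1991): Two difficulties in interpreting vector autoregressions. In \emph{Rational Expectations Econometrics}. Westview.
\item Heckman, J.\,J.\ and B.\,E.\ Honor\'e (1990): The empirical content of the Roy model. \emph{Econometrica}, 58.
\item Hu, Y.\ and M.\ Shum (2012): Nonparametric identification of dynamic models with unobserved state variables. \emph{Journal of Econometrics}, 171.
\item Kato, T.\ (1976): \emph{Perturbation Theory for Linear Operators}, 2nd ed. Springer.
\item Kivva, B., G.\ Rajendran, P.\ Ravikumar and B.\ Aragam (2022): Identifiability of deep generative models without auxiliary information. arXiv:2206.10044.
\item Lippi, M.\ and L.\ Reichlin (1994): VAR analysis, nonfundamental representations, Blaschke matrices. \emph{Journal of Econometrics}, 63.
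\item Mavroeidis, S.\ (2021): Identification at the zero lower bound. \emph{Econometrica}, 89.
\item Meyn, S.\ and R.\,L.\ Tweedie (2009): \emph{Markov Chains and Stochastic Stability}, 2nd ed. Cambridge University Press.
\item Plagborg-M\o ller, M.\ and C.\,K.\ Wolf (2022): Instrumental variable identification of dynamic variance decompositions. \emph{Journal of Political Economy}, 130.
\item Sims, C.\,A.\ (1980): Macroeconomics and reality. \emph{Econometrica}, 48.
\item Stock, J.\,H.\ and M.\,W.\ Watson (2018): Identification and estimation of dynamic causal effects in macroeconomics using external instruments. \emph{Economic Journal}, 128.
\item Virolainen, S.\ (2026): A fully nonlinear structural vector autoregressive model identified via independent innovation analysis. arXiv:2608.03486.
\end{list}
\endgroup

\appendix

\section{Proofs of main identification results}\label{app:main}

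\subsection{Reformulation of the problem}

We work with the slices of the partitions over suitable open sets of $y$. Choose finitely many hyperplanes of $\R^n$ that contain the projections of all the non-full faces of both models. The connected components of their complement are the \emph{chambers}.

The boundary of the projection of a full face is covered by projections of non-full faces. Hence the projection of any face either contains a given chamber $U$ or misses it. In the first case we say that the face \emph{lies over} $U$. For $y\in U$, the slices of the faces over $U$ are the faces of a partition of $\R^q$, and $\dim\tau(y)=\dim\tau-n$. As $y$ moves within $U$, their incidences do not change, and their tangent cones move only by translation.

We use three standard facts about polyhedral partitions.
\begin{enumerate}[label=(P\arabic*)]
\item All regimes have the same lineality space, namely the orthogonal complement of the facet normals. Under SPAN, therefore, no slice contains a line, and every nonempty slice has a vertex.
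\item Every face is the intersection of the regimes that contain it.
\item A \emph{flag} is a chain of faces, one of each dimension, running from a regime down to a vertex. If the regimes contain no lines, any two flags are joined by a sequence of moves that each change one face.
\end{enumerate}

\subsection{Preliminaries}

The first lemma is an asymptotic form of the vertex formula of Brion (1988).

\begin{lem}\label{lem:cones}
\textup{(i)} Let $P\subset\R^N$ be a full-dimensional polyhedron that contains no line. For a face $G$, let $T_G$ be the set defined by those constraints of $P$ that bind on $G$. Then $\mathbf 1_P=\sum_G(-1)^{\dim G}\mathbf 1_{T_G}$, the sum being over the nonempty bounded faces.

\textup{(ii)} Let $A$ be smooth on $\R^N$, with $A$ and all its derivatives integrable, and let $\lambda$ be a linear form. If $K$ is the cone generated by a basis $u_1,\dots,u_N$ with every $\lambda(u_l)\ne0$, then as $R\to\infty$,
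\[
\int_Ke^{-\ii R\lambda(u)}A(u)\dd u=\frac{A(0)\,|\det[u_1,\dots,u_N]|}{(\ii R)^N\prod_l\lambda(u_l)}+O(R^{-N-1}).
\]
If instead $K$ is a cone invariant under translation along some $u$ with $\lambda(u)\ne0$, the integral is $O(R^{-N-1})$.
\end{lem}

\begin{proof}
(i) For bounded $P$ this is the Brianchon--Gram identity (see Beck and Robins, 2015). Otherwise, take a linear form $\ell$ that is positive on the nonzero recession directions of $P$. Apply the identity to $P\cap\{\ell\le c\}$ for large $c$. Each unbounded face $G$ yields the two faces $G\cap\{\ell\le c\}$ and $G\cap\{\ell=c\}$, whose terms cancel on $\{\ell\le c\}$. Now let $c\to\infty$.

(ii) In the first case, use $u_1,\dots,u_N$ as coordinate directions and integrate by parts twice in each coordinate. In the second, integrate by parts $N+1$ times along $u$; there are no boundary terms.
\end{proof}

Let $\mathcal B$ be the set of real polynomials in $s$ with no constant term, and let $\mathcal A\subset\mathcal B$ consist of those of degree two. For words $W$ in the alphabet $\mathcal A$, define $J_\emptyset=1$ and $J_{aW}(s)=\int_0^se^{-a}J_W$. The proof of the next lemma is the usual minimal-relation argument for iterated integrals; compare Deneufch\^atel et al.\ (2011).

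\begin{lem}\label{lem:indep}
On any open interval, the functions $e^{-b}J_W$, for $b\in\mathcal B$ and all words $W$, are linearly independent over the rational functions.
\end{lem}

\begin{proof}
Suppose $\sum r_{b,W}e^{-b}J_W=0$ is a nontrivial relation. Choose it so that the greatest word length $l$ is minimal, and then so that it has the fewest terms of length $l$. Normalise $r_{b^*,W^*}=1$ for one such term. Applying $\mathrm d/\mathrm ds+(b^*)'$ gives a relation with coefficients
\[
r_{b,W}'+(b^*-b)'r_{b,W}+\sum_ar_{b-a,aW}.
\]
It has fewer terms of length $l$, so all these coefficients vanish.

For words of length $l$, this says that $r_{b,W}'=(b-b^*)'r_{b,W}$. A rational function can satisfy this only if it is zero or $b=b^*$. If $l=0$, the relation reduces to $e^{-b^*}=0$, which is false. If $l\ge1$, write $W^*=aW$. The coefficient indexed by $(b^*+a,W)$ then shows that some rational $r$ satisfies $r'-a'r+1=0$. Such an $r$ has no pole, since $r'$ would have a pole of higher order. Nor is it a polynomial, by a comparison of degrees. This is a contradiction.
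\end{proof}

\begin{lem}\label{lem:nosym}
Suppose SPAN and REG.1 hold, and let $U$ be a chamber.
\begin{enumerate}[label=\upshape(\roman*)]
\item A rigid motion that maps $h^{-1}(y)$ onto itself for every $y\in U$ is the identity.
\item If $H^\sigma v=0$ for every regime $\sigma$ over $U$, then $v=0$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Such a motion $\gamma$ satisfies $h\circ\gamma=h$ on the open set $h^{-1}(U)$, so it preserves $Dh\,Dh^\top$ almost everywhere there. By REG.1 and continuity, it maps each $f_0(\sigma)\cap h^{-1}(y)$ onto itself. By (P2), it does the same to every face of that polyhedron. It therefore fixes a vertex, which exists by (P1), and fixes pointwise each one-dimensional face leaving that vertex. These faces span the polyhedron. Hence $\gamma$ is the identity on $h^{-1}(U)$, and so everywhere.

(ii) Within $h^{-1}(U)$, the function $h$ is locally constant in the direction $v$. So translation by $v$ preserves each $h^{-1}(y)$, $y\in U$, and (i) applies.
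\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

If the models are equivalent, start the second from the image of $\bs z_0$ under $\chi$ and drive it by $Q\eps_t$. The two then generate the same $\{y_t\}$. We prove the converse in five steps.

Fix a chamber $U$. In steps (i) and (ii), sequences of corners $\bs a$ are indexed by the dates $t=1,\dots,2k+1$, so that $j=t-k-1$. Choose $\bar{\bs y}=(\bar y_1,\dots,\bar y_{2k+1})\in U^{2k+1}$ such that, in each model:
\begin{itemize}
\item the numbers $\omega_{\bs a}=\omega_{\bs a}(\bar{\bs y})$ are distinct, as $\bs a$ ranges over the sequences of corners over $U$; and
\item for each such $\bs a$, if the model is started from the state $\bs z^{\bs a}$ formed by $z_{a_t}(\bar y_t)$, $k+2\le t\le2k+1$, then $V_{\bs\tau}-V_{\bs\tau'}$ is nonconstant for all $\bs\tau\ne\bs\tau'$.
\end{itemize}
Distinct corners over $U$ have distinct maps $z_a$. So by REG.3 and REG.5, almost every $\bar{\bs y}$ will do.

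\subsubsection*{(i) Claim: the density has the expansion \eqref{eq:expansion}.}

Let $\Psi=(v_0+v^\top\eps_{2k+2})\,\varphi(y_{2k+2},\dots,y_{3k+2})$, where $\varphi$ is bounded and measurable and $(v_0,v)\in\R^{1+p}$. Put $\Lambda(\bs z)=\E[\Psi\mid\bs z_{2k+1}=\bs z]$. The state affects the future only by adding a vector $s(\bs z)\in\R^{kp}$ to the next $k$ shocks, and $s$ is affine on each product of regimes. Hence $\Lambda=\Lambda^\circ\circ s$, where $\Lambda^\circ$ is the convolution of a bounded function with a polynomial multiple of a Gaussian density. In particular, $\Lambda^\circ$ is smooth, and it and all its derivatives are bounded.

Write $\bs y=(y_1,\dots,y_{2k+1})$ and $N=q(2k+1)$. The signed measure $B\mapsto\E[\Psi\mathbf 1\{\bs y\in B\}]$ has the density
\begin{equation}\label{eq:D}
D(\bs y)=\int_{\R^N}\prod_{t=1}^{2k+1}|\det Df_0(z_t)|\cdot\E_{\bs z_0}\Bigl[\prod_{t=1}^{2k+1}\phi(\eps_t)\Bigr]\Lambda(\bs z_{2k+1})\dd x_1\cdots\mathrm dx_{2k+1},
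\end{equation}
where $\eps_t=\sum_ig_i(z_{t-i})$ and the expectation is over the initial state.

Fix a sequence of regimes over $U$, and use their affine formulas for all $x=(x_1,\dots,x_{2k+1})\in\R^N$. Then $x\mapsto(\eps_1,\dots,\eps_{2k+1})$ is affine and injective, and $(\bs y,\bs z_0)$ affects only its intercept. So each $x$-derivative of $\prod_t\phi(\eps_t)$, including that of order zero, has an $L^1(\R^N)$ norm that is bounded uniformly in $(\bs y,\bs z_0)$. It follows that $\E_{\bs z_0}[\prod_t\phi(\eps_t)]\Lambda$ satisfies the hypothesis on $A$ in Lemma~\ref{lem:cones}(ii), \emph{whatever the law of} $\bs z_0$. By dominated convergence, $D$ is continuous on $U^{2k+1}$.

Now replace $\bar y_{k+1}$ by $\bar y_{k+1}+\zeta e_1$, for small real $\zeta$, and write $D(\zeta)$ for the resulting value of \eqref{eq:D}. Each sequence of regimes contributes an integral over a product of slices, to which we apply Lemma~\ref{lem:cones}(i). For each bounded face $G$ of that product, choose a vertex. This vertex corresponds to a sequence of corners $\bs a$; let $a=a_{k+1}$. Then $T_G$ is the translate, by that vertex, of a cone $K_G$ that does not depend on $\zeta$.

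Hold fixed the displacement $u\in K_G$ from the vertex. Then $\zeta$ moves only $z_{k+1}$, and it adds $\zeta b_{a,i}$ to $\eps_{k+1+i}$ for $0\le i\le k$. These shocks do not involve $\bs z_0$, and $\bs z_{2k+1}$ does not involve $z_{k+1}$. Moreover,
\[
\sum_{i=0}^kb_{a,i}^\top\eps_{k+1+i}=\sum_{t=1}^{2k+1}\vartheta_{a,t-k-1}(z_t),
\]
which at $\zeta=0$ equals $\omega_{\bs a}+\lambda(u)$ for a linear form $\lambda$. With $\beta_a=\sum_i\|b_{a,i}\|^2$, the term belonging to $G$ is therefore
\begin{equation}\label{eq:term}
(-1)^{\dim G}\prod_t|\det\Phi_0^{\sigma_t}|\cdot e^{-\zeta^2\beta_a/2-\zeta\omega_{\bs a}}\int_{K_G}e^{-\zeta\lambda(u)}A(u)\dd u,
\end{equation}
where $A(u)$ is the value of $\E_{\bs z_0}[\prod_t\phi(\eps_t)]\Lambda$ at $\zeta=0$.

By the uniform bound above, the integral in \eqref{eq:term} converges absolutely for every real $\zeta$. So it is entire, and $D(\zeta)$ has an entire extension. Set $\zeta=\ii R$. By REG.4, $\lambda$ is nonzero along every one-dimensional face of the product of slices. If $\dim G\ge1$, then $K_G$ is invariant under translation along such a face, and the integral is $O(R^{-N-1})$. If $G$ is a vertex, cut $K_G$ into products of the simplicial cones used to define $S_c$, and apply Lemma~\ref{lem:cones}(ii) to each.

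Let $\beta$ be the largest $\beta_a$ among the corners over $U$. Summing over the sequences of regimes gives
\begin{equation}\label{eq:expansion}
D(\ii R)=\frac{e^{R^2\beta/2}}{(\ii R)^{N}}\Bigl\{\sum_{\bs a:\,\beta_{a_{k+1}}=\beta}C_{\bs a}\,\Lambda(\bs z^{\bs a})\,e^{-\ii R\omega_{\bs a}}+O(R^{-1})\Bigr\}.
\end{equation}
Here $C_{\bs a}$ is $\prod_tS_{a_t}(\vartheta_{a_{k+1},t-k-1})$ times the value of $\E_{\bs z_0}[\prod_t\phi(\eps_t)]$ at $z_t=z_{a_t}(\bar y_t)$. It is nonzero by REG.4, and it does not depend on $\Psi$.

\subsubsection*{(ii) Claim: $p=\tilde p$, and the models agree when started from suitable fixed states.}

Take $(v_0,v)=(1,0)$. By hypothesis and continuity, $D=\tilde D$ on $U^{2k+1}$ for each $\varphi$, so their entire extensions agree. Recall that a trigonometric polynomial is bounded, and tends to zero as $R\to\infty$ only if it vanishes identically.

When $\varphi=1$, we have $\Lambda=1$, and the sum in \eqref{eq:expansion} is a nonzero trigonometric polynomial in each model. Comparing orders of magnitude gives $\beta=\tilde\beta$ and $N=\tilde N$. Hence $p=\tilde p$. For every $\varphi$, the two sums then differ by $O(R^{-1})$, so they are identical.

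Pick any $\bs a$ in the first sum. The case $\varphi=1$ yields a unique $\tilde{\bs a}$ in the second with the same frequency, and shows that $C_{\bs a}=\tilde C_{\tilde{\bs a}}$. Consequently $\Lambda(\bs z^{\bs a})=\tilde\Lambda(\tilde{\bs z}^{\tilde{\bs a}})$ for every $\varphi$. That is, when the two models are started from the nonrandom states $\bs z^{\bs a}$ and $\tilde{\bs z}^{\tilde{\bs a}}$, their next $k+1$ observations have the same law.

\subsubsection*{(iii) Claim: the paths of the two models can be matched.}

Restart the clock at these states, and now write $\bs y=(y_1,\dots,y_{k+1})$. The map from $(z_1,\dots,z_{k+1})$ to $\bs\eps=(\eps_1,\dots,\eps_{k+1})$ is a homeomorphism that is affine on each product of regimes. Write $\bs y=Y(\bs\eps)$. Fix a product of chambers $\bs U=U_1\times\dots\times U_{k+1}$, and consider only paths that lie over it.

For such a path $\bs\tau$ and $\bs y\in\bs U$, let $P_{\bs\tau}(\bs y)\subset Y^{-1}(\bs y)$ be the polyhedron of shocks that produce $\bs y$ with $z_t\in\tau_t$ for all $t$. Its affine hull is $o_{\bs\tau}(\bs y)+L_{\bs\tau}$, where $L_{\bs\tau}$ is a fixed subspace and $o_{\bs\tau}(\bs y)\perp L_{\bs\tau}$ is affine in $\bs y$. Thus $V_{\bs\tau}=\frac12\|o_{\bs\tau}\|^2$.

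Write $\bs\tau'\prec\bs\tau$ if $P_{\bs\tau'}$ is a facet of $P_{\bs\tau}$, and let $\nu_{\bs\tau\bs\tau'}\in L_{\bs\tau}$ be its outward unit normal. Then
\begin{equation}\label{eq:pyth}
o_{\bs\tau'}=o_{\bs\tau}+d_{\bs\tau\bs\tau'}\,\nu_{\bs\tau\bs\tau'},\qquad V_{\bs\tau'}=V_{\bs\tau}+\tfrac12d_{\bs\tau\bs\tau'}^2,
\end{equation}
for a scalar affine function $d_{\bs\tau\bs\tau'}(\bs y)$. This function is nonconstant by the choice of $\bar{\bs y}$.

Let $I_{\bs\tau}(\bs y)$ be the integral of $e^{-\|\bs\eps\|^2/2}$ over $P_{\bs\tau}(\bs y)$, with respect to Lebesgue measure on its affine hull. It is strictly positive. The function $\Gamma_{\bs\tau}=e^{V_{\bs\tau}}I_{\bs\tau}$ is the same integral taken over
\[
\{u\in L_{\bs\tau}:\nu_{\bs\tau\bs\tau'}^\top u\le d_{\bs\tau\bs\tau'}(\bs y)\text{ for all }\bs\tau'\prec\bs\tau\}.
\]
It equals $1$ when $P_{\bs\tau}$ is a point. Differentiating with respect to the positions of the facets gives
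\begin{equation}\label{eq:grad}
\nabla\Gamma_{\bs\tau}=\sum_{\bs\tau'\prec\bs\tau}e^{-d_{\bs\tau\bs\tau'}^2/2}\,\Gamma_{\bs\tau'}\nabla d_{\bs\tau\bs\tau'},
\qquad\text{or}\qquad
\nabla I_{\bs\tau}+I_{\bs\tau}\nabla V_{\bs\tau}=\sum_{\bs\tau'\prec\bs\tau}I_{\bs\tau'}\nabla d_{\bs\tau\bs\tau'}.
\end{equation}

These integrals have the following separation property.
\begin{enumerate}[leftmargin=1.5cm,rightmargin=0.5cm]
\item[($*$)] Suppose that a linear combination of the $I_{\bs\tau}$ from both models, with polynomial coefficients, vanishes on $\bs U$. Group together the terms whose $V_{\bs\tau}$ differ by a constant. Then each group vanishes separately.
\end{enumerate}
To see this, take any $\bs y^0\in\bs U$. Choose a line through $\bs y^0$ on which every nonconstant difference between two of the $V$'s, from either model, remains nonconstant. By \eqref{eq:pyth}, every $d_{\bs\tau\bs\tau'}$ is nonconstant on that line. By \eqref{eq:grad} and induction on dimension, each $\Gamma_{\bs\tau}$ is there a linear combination of the $J_W$ with constant coefficients. Lemma~\ref{lem:indep} now shows that each group vanishes at $\bs y^0$.

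By the coarea formula, the density of $\bs y$ on $\bs U$ is $\sum_{\bs\sigma}c_{\bs\sigma}I_{\bs\sigma}$. The sum is over paths of regimes, and the $c_{\bs\sigma}$ are positive constants. Equate the two densities and apply ($*$). Each group contains at most one path from each model, and no single term vanishes. So the regime paths are paired off, $\bs\sigma\leftrightarrow\tilde{\bs\sigma}$, with $I_{\bs\sigma}$ a positive multiple of $\tilde I_{\tilde{\bs\sigma}}$ and $V_{\bs\sigma}-\tilde V_{\tilde{\bs\sigma}}$ constant. That constant is zero, since both polynomials have minimum zero on $\R^{n(k+1)}$.

Suppose inductively that $V_{\bs\tau}=\tilde V_{\tilde{\bs\tau}}$ and $I_{\bs\tau}=c\tilde I_{\tilde{\bs\tau}}$ with $c>0$. Then \eqref{eq:grad} gives
\[
\sum_{\bs\tau'\prec\bs\tau}I_{\bs\tau'}\nabla d_{\bs\tau\bs\tau'}=c\sum_{\tilde{\bs\tau}'\prec\tilde{\bs\tau}}\tilde I_{\tilde{\bs\tau}'}\nabla\tilde d_{\tilde{\bs\tau}\tilde{\bs\tau}'} .
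\]
By ($*$), the facets are paired off, with $I_{\bs\tau'}\nabla d=c\tilde I_{\tilde{\bs\tau}'}\nabla\tilde d$ and with $d^2-\tilde d^2$ constant. Since $d$ and $\tilde d$ are nonconstant affine functions, $\tilde d=\pm d$. Positivity of the integrals forces $\tilde d=d$. Hence $V_{\bs\tau'}=\tilde V_{\tilde{\bs\tau}'}$ and $I_{\bs\tau'}=c\tilde I_{\tilde{\bs\tau}'}$, which completes the induction.

Within each model, a path is determined by its $V_{\bs\tau}$. We have therefore obtained a bijection $\bs\tau\leftrightarrow\tilde{\bs\tau}$ between the paths over $\bs U$ that preserves $\prec$, the $V_{\bs\tau}$ and the $d_{\bs\tau\bs\tau'}$.

\subsubsection*{(iv) Claim: some orthogonal $O$ maps $Y^{-1}(\bs y)$ onto $\tilde Y^{-1}(\bs y)$ for all $\bs y\in\bs U$.}

Let $M=q(k+1)$, and take a flag $\bs\sigma=\bs\tau^0\succ\bs\tau^1\succ\dots\succ\bs\tau^M$. Its successive normals $\nu_1,\dots,\nu_M$ form an orthonormal basis of $L_{\bs\sigma}$. The map $o_{\bs\sigma}$ is an affine bijection from $\R^{n(k+1)}$ onto $L_{\bs\sigma}^\perp$, and $\|o_{\bs\sigma}\|=\|\tilde o_{\tilde{\bs\sigma}}\|$. So there is a unique orthogonal $O$ with
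\[
Oo_{\bs\sigma}(\bs y)=\tilde o_{\tilde{\bs\sigma}}(\bs y)\ \text{ for all }\bs y,\qquad O\nu_j=\tilde\nu_j\ \text{ for all }j.
\]
By \eqref{eq:pyth} and step (iii), $Oo_{\bs\tau^j}=\tilde o_{\tilde{\bs\tau}^j}$ for every $j$. If $M=0$ there is only one flag. Otherwise, we check that $O$ is unchanged when one member $\bs\tau^j$ of the flag is replaced. Let $O'$ be the map belonging to the new flag.

\emph{Case $j=M$.} We pass to the other end of a segment. Both $\nu_M$ and $\tilde\nu_M$ change sign, so $O'=O$.

\emph{Case $0<j<M$.} Only $(\nu_j,\nu_{j+1})$ changes. The old and new pairs are bases of the same plane. They are attached to the two sides of a wedge in that plane, and are exchanged by reflection in its bisector. So they have opposite orientations, in both models. Hence $O^{-1}O'$ is a rotation of that plane, and is the identity on its orthogonal complement. It fixes $o_{\bs\tau^{j+1}}(\bs y)-o_{\bs\tau^{j-1}}(\bs y)$, which lies in the plane and is nonzero for some $\bs y$. So $O'=O$.

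\emph{Case $j=0$.} Both maps send $o_{\bs\tau^1}$ to $\tilde o_{\tilde{\bs\tau}^1}$, and $\nu_l$ to $\tilde\nu_l$ for $l\ge2$. They therefore agree on the hyperplane $\bigcup_{\bs y}(o_{\bs\tau^1}(\bs y)+L_{\bs\tau^1})$, the union being over $\R^{n(k+1)}$. In each model, the shocks belonging to the two adjacent regime paths lie on opposite sides of the corresponding hyperplane. Now $O$ sends the side of $\bs\sigma$ to the side of $\tilde{\bs\sigma}$, and $O'$ sends the opposite side to the opposite side. Two isometries that agree on a hyperplane and map its sides in the same way are equal.

By (P3), the same $O$ serves for all flags. For each $\bs\sigma$, it matches $o_{\bs\sigma}$, $L_{\bs\sigma}$ and all the facet normals with their counterparts, while the $d_{\bs\sigma\bs\tau}$ agree by step (iii). Thus $OP_{\bs\sigma}(\bs y)=\tilde P_{\tilde{\bs\sigma}}(\bs y)$. Taking the union over $\bs\sigma$ proves the claim.

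\subsubsection*{(v) Conclusion.}

Let $\mathcal G_t$ be the span of the gradients, with respect to $\bs\eps$, of the elements of $y_1,\dots,y_t$, over all regime paths that lie over $\bs U$. The Jacobian of $y_t$ has $t$th block $H^{\sigma_t}$, and its later blocks vanish. By Lemma~\ref{lem:nosym}(ii) and induction on $t$, we have $\mathcal G_t=\R^{pt}\times\{0\}$, and likewise for $\tilde{\mathcal G}_t$. Since $\tilde Y\circ O=Y$ on the open set $Y^{-1}(\bs U)$, we have $O^\top\tilde{\mathcal G}_t=\mathcal G_t$. An orthogonal matrix that preserves all these subspaces is block diagonal, so $O=\operatorname{diag}(Q_1,\dots,Q_{k+1})$.

Drive the second model by $\tilde\eps_t=Q_t\eps_t$. Write $w_t=s_t+\eps_t$ and $\tilde w_t=\tilde s_t+\tilde\eps_t$, where $s_t$ and $\tilde s_t$ are the predetermined terms in \eqref{eq:rf}. Fix any $\eps_1,\dots,\eps_{t-1}$ for which $y_l\in U_l$ for all $l<t$. Later shocks can always be chosen to place later observations in their chambers. So by step (iv), the rigid motion
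\[
w\mapsto\tilde s_t+Q_t(w-s_t)
\]
maps $h^{-1}(y)$ onto $\tilde h^{-1}(y)$ for every $y\in U_t$. By Lemma~\ref{lem:nosym}(i), only one rigid motion has this property. It therefore depends on the chamber $U_t$ alone, and we call it $\gamma_{U_t}$.

Thus $\tilde w_t=\gamma_{U_t}(w_t)$ and $\tilde s_t=\gamma_{U_t}(s_t)$. At $t=k+1$ this reads
\begin{equation}\label{eq:last}
\tilde F(\gamma_{U_k}(w_k),\dots,\gamma_{U_1}(w_1))=\gamma_{U_{k+1}}(F(w_k,\dots,w_1)),
\end{equation}
for all chambers $U_1,\dots,U_{k+1}$ and all $w_t\in h^{-1}(U_t)$. Such tuples $(w_1,\dots,w_k)$ are dense in $\R^{kp}$.

The left side of \eqref{eq:last} does not involve $U_{k+1}$. Hence all the $\gamma_U$ agree on the range of $F$. By REG.2, they are one and the same motion $\gamma$. Then \eqref{eq:equiv} holds on a dense set, and so everywhere by continuity.\qed

\subsection{Proof of Corollary~\ref{cor:iv}}

By Theorem~\ref{thm:main}, the models are equivalent. By uniqueness of stationary solutions, $\{(y_t,Q\eps_t)\}$ has the same law as $\{(\tilde y_t,\tilde\eps_t)\}$. Computing $\E[m_t\mid\{y_s\}]$ from \eqref{eq:iv} in each model gives
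\[
v^\top\E[\eps_t\mid\{y_s\}]=0,\qquad v=\alpha e_1-\tilde\alpha Q^\top e_1 .
\]
It suffices to show that $v=0$.

Take $t=2k+2$, and use step (i) with this $v$ and with $v_0=0$. Then $D=0$ for every $\varphi$. So $\Lambda(\bs z^{\bs a})=0$ for every $\varphi$ and every $\bs a$ that appears in \eqref{eq:expansion}. Start the model from one such state, and let $\bar v=(v^\top,0,\dots,0)^\top$. In the notation of step (iii), the divergence theorem gives
\[
0=\sum_{\bs\sigma}c_{\bs\sigma}\int_{P_{\bs\sigma}(\bs y)}\bar v^\top\bs\eps\,e^{-\|\bs\eps\|^2/2}
=\sum_{\bs\sigma}c_{\bs\sigma}\Bigl[(\bar v^\top o_{\bs\sigma})I_{\bs\sigma}-\sum_{\bs\tau\prec\bs\sigma}(\bar v^\top\nu_{\bs\sigma\bs\tau})I_{\bs\tau}\Bigr]
\]
on $\bs U$. By ($*$), $\bar v^\top o_{\bs\sigma}\equiv0$ for each $\bs\sigma$. So $\bar v$ lies in $L_{\bs\sigma}$, the kernel of the Jacobian of $Y$ on that path. In particular, $H^\sigma v=0$ for every regime $\sigma$ over $U_1$. Lemma~\ref{lem:nosym}(ii) gives $v=0$.\qed

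\section{Proofs for generic identification}\label{app:gen}

\subsection{Proof of Proposition~\ref{prop:gen}}

The $\det\Phi_0^\sigma$ share a sign, so the absolute values around them may be dropped from $S_c$ without affecting whether it vanishes. Each of the finitely many requirements in REG is then implied by the non-vanishing of a rational function of $\theta$. It suffices to exhibit, for each requirement separately, one point of $\mathscr V$ at which such a function is defined and nonzero. The product of the numerators is then the required polynomial.

Let $\kappa=\max_\sigma\kappa^\sigma$ be the convex function that generates $\mathscr P$, with affine pieces $\kappa^\sigma$. For a face $\tau$, put $\kappa_\tau=\sum_{\sigma\supseteq\tau}(\kappa-\kappa^\sigma)$. This function is convex and nonnegative, and by (P2) it vanishes exactly on $\tau$. In this proof only, $y_1,\dots,y_n$ denote the elements of $y$. For $\delta,\eta>0$, define
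\[
\ell_\tau(z)=y_1+\delta\kappa_\tau(z),\qquad G_\tau(z)=(\ell_\tau(z),y_2,\dots,y_n,\eta x^\top)^\top .
\]
We take $\delta$ small, so that $\det DG_\tau>0$ on every regime.

\paragraph{REG.1.} Given $\sigma\ne\sigma'$, take $g_0=G_\sigma$ with $\eta=1$. Then $\Omega^\sigma_{11}=1$. Let $(\kappa_1,\kappa_{-1})\in\R\times\R^{p-1}$ be the gradient of $\kappa_\sigma$ on $\sigma'$. It is nonzero, since the convex function $\kappa_\sigma$ is not minimised in the interior of $\sigma'$. So
\[
\Omega^{\sigma'}_{11}=\frac{1+\delta^2\|\kappa_{-1}\|^2}{(1+\delta\kappa_1)^2}\neq1
\]
for small $\delta$.

\paragraph{REG.2.} Take $f_1$ to be the identity. Then the values of $\sum_{i\ge1}f_i(z_i)$ at $p+1$ suitable fixed arguments are affinely independent, which is the non-vanishing of a determinant.

\paragraph{REG.3.} Take $g_i=0$ for $i\ge1$, so that $V_{\bs\tau}$ is a sum of one-period terms $V_{\tau_t}$. Choose a date at which the two paths have different faces. Label these faces $\tau,\tau'$ in such a way that there is a point $z^*=(y^*,x^*)\in\tau'\setminus\tau$. Let $g_0=G_\tau-G_\tau(z^*)$. Then $V_{\tau'}$ is nonnegative and vanishes at $y^*$, so its gradient there is zero. On the other hand,
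\[
V_\tau(y)=\tfrac12\|y-y^*-\delta\kappa_\tau(z^*)e_1\|^2+\eta^2\cdot(\text{a fixed quadratic in }y).
\]
Hence $\partial V_\tau/\partial y_1\ne0$ at $y^*$ when $\eta$ is small.

\paragraph{REG.4.} Given $a$, $c$ and $j$, take $g_0=G_c$, and $g_i=\ell_ce_1$ for $i\ge1$. Write $\dot z=\partial z_a/\partial y_1=(e_1^\top,\dot x^\top)^\top$. Let $\beta=\partial\ell_c(z_a(y))/\partial y_1$, which is positive for small $\delta$. Then
\[
\vartheta_{a,j}(z)=(k+1-|j|)\,\beta\,\ell_c(z)+\mathbf 1\{j=0\}\,\eta^2\dot x^\top x .
\]
For small $\eta$, this is strictly increasing away from $c$ along the slice of every edge that contains $c$. Every term of $S_c(\vartheta_{a,j})$ is then positive. By (P1), every edge contains some corner $c$, so the slope conditions are covered as well.

\paragraph{REG.5.} If $a_0\ne a_0'$, use the point constructed for REG.3, with $\{\tau,\tau'\}=\{a_0,a_0'\}$. There $\omega_{\bs a}=\partial V_{a_0}/\partial y_1$, and we have shown that these derivatives differ.

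If $a_0=a_0'=a$, let $\Delta_j=z_{a_j}-z_{a_j'}$. Choose $j\ge1$, and arguments at which $(\Delta_j,\Delta_{-j})\ne0$. Take $g_0(z)=z$, $g_j(z)=\Phi z$, and all other $g_i=0$. With $\dot z$ as above,
\[
\omega_{\bs a}-\omega_{\bs a'}=\tr\bigl[\Phi^\top(\Delta_j\dot z^\top+\dot z\Delta_{-j}^\top)\bigr].
\]
The first elements of $\Delta_{\pm j}$ are $0$, and that of $\dot z$ is $1$. So the matrix in parentheses has first column $\Delta_j$ and first row $\Delta_{-j}^\top$. It is therefore nonzero, and some $\Phi$ makes the difference nonzero.\qed

\subsection{Proof of Theorem~\ref{thm:iff}(i)}

\begin{lem}\label{lem:analytic}
For bounded measurable $\varphi_1,\dots,\varphi_T$, the stationary expectation $\E_\theta\prod_t\varphi_t(y_t)$ is real analytic in $\theta\in\Theta$.
\end{lem}

\begin{proof}
Fix $\theta_0\in\Theta$. Let $|\bs z|_*$ be the norm of $(f_0(z_1),\dots,f_0(z_k))$, where both $f_0$ and the contracting norm are those of $\theta_0$. Under $\theta_0$ there are $\varrho<1$ and $C<\infty$ with
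\[
|\bs z_t|_*^2\le\varrho|\bs z_{t-1}|_*^2+C(1+\|\eps_t\|^2).
\]
Let $W=\exp(c|\cdot|_*^2)$ with $c=1/(8C)$, and let $\mathcal L$ be the Banach space of measurable functions with norm $\sup|\cdot|/W$.

The density of $z_t$ given $\bs z_{t-1}$ is $\pm\det Df_0(z_t)\,\phi(\eps_t(\theta))$, with a locally constant sign. It extends holomorphically to complex $\theta$. Writing $\eps_t=\eps_t(\theta_0)$, we have
\[
\|\eps_t(\theta)-\eps_t\|\le C'\|\theta-\theta_0\|(1+|\bs z_{t-1}|_*+\|\eps_t\|).
\]
Let $\eta=\min\{c(1-\varrho),1/8\}$. On a small complex neighbourhood of $\theta_0$, the modulus of the density is therefore at most a constant times $\exp\{\eta(|\bs z_{t-1}|_*^2+\|\eps_t\|^2)\}$ times the density at $\theta_0$. The integral of $W(\bs z_t)$ against this bound is at most a constant times $W(\bs z_{t-1})$. Hence the transition operators $\mathsf T_\theta$ form a holomorphic family of bounded operators on $\mathcal L$.

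Under $\theta_0$, the $k$-step transition density is bounded away from zero on compact sets, and $\mathsf T_{\theta_0}W\le C''W^\varrho$. These minorisation and drift conditions imply that $\mathsf T_{\theta_0}^t$ converges geometrically, in operator norm on $\mathcal L$, to the stationary expectation (Meyn and Tweedie, 2009, Ch.~16). So $1$ is a simple eigenvalue, and the rest of the spectrum lies in a disc of radius less than $1$.

This separation of the spectrum persists near $\theta_0$, and the projection $\Pi_\theta$ belonging to the isolated eigenvalue is holomorphic (Kato, 1976, Ch.~VII, \S1). For real $\theta$ that eigenvalue is $1$, and $\Pi_\theta=\lim_t\mathsf T_\theta^t$ is the stationary expectation. The moment in question equals $\Pi_\theta(\varphi_1\mathsf T_\theta(\varphi_2\cdots\mathsf T_\theta\varphi_T))$, and so is analytic.
\end{proof}

Choose countably many such moments $\mu_1,\mu_2,\dots$ that determine the stationary law of $\{y_t\}$. Let $r$ be the largest rank that their differentials attain on $\Theta$. Let $\mu:\Theta\to\R^r$ collect $r$ of them that attain it. By analyticity and connectedness, $\mu$ has rank $r$ almost everywhere.

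Cover the set on which $\mu$ has rank $r$ by countably many coordinate boxes, with coordinates $(u,v)$ such that $u=\mu$. Since $r$ is maximal, every $\mu_j$ depends only on $u$ within a box.

Let $Z$ be the zero set in Proposition~\ref{prop:gen}; it is null. Let $\mathcal N\subset\R^r$ consist of the critical values of $\mu$, together with those $u$ for which $\{v:(u,v)\in Z\}$ has positive measure in some box. By the theorems of Sard and Fubini, $\mathcal N$ is null. Hence so is $\mu^{-1}(\mathcal N)$.

Take $\theta\notin Z\cup\mu^{-1}(\mathcal N)$, and let $\tilde\theta\in\Theta$ imply the same law. Then $\mu(\tilde\theta)=\mu(\theta)\notin\mathcal N$. So $\tilde\theta$ lies in a box, and is the limit of points $\theta_j\notin Z$ of that box that have the same $u$. These points imply the same law as $\theta$. By Theorem~\ref{thm:main}, each $\theta_j$ is equivalent to $\theta$, through some rigid motion $\gamma_j$.

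A stable model has a unique steady state $w=F(w,\dots,w)$, which depends continuously on the parameters. The motion $\gamma_j$ carries the steady state of $\theta$ to that of $\theta_j$. So the $\gamma_j$ are bounded, and a subsequence converges to some $\gamma$. Since $(h,F)$ depends continuously on the parameters, uniformly on compact sets, \eqref{eq:equiv} passes to the limit. Hence $\tilde\theta$ is equivalent to $\theta$.\qed

\subsection{Proof of Theorem~\ref{thm:iff}(ii)}

We add noise to an omitted variable that enters linearly, and show that the innovations form of the resulting system is again a model in $\mathscr V$. The device is related to the equivalence between news and noise in linear models (Chahrour and Jurado, 2018).

Since SPAN fails, (P1) shows that all regimes are invariant under translation along some nonzero vector $(0,v)$. After a linear change in $x$, we may take this vector to be $e_p$. Write $z=(r,\xi)$, where $\xi$ is scalar and $r$ contains $y$. By continuity across facets, the slope of each $g_i$ in $\xi$ is the same in every regime. So the model can be written as
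\[
\psi(L)\xi_t+B(L)\kappa(r_t)=\eps_t .
\]
Here $L$ is the lag operator, $\psi(\zeta)=\sum_i\psi_i\zeta^i$ and $B(\zeta)$ are polynomials of degree at most $k$, and the vector $\kappa(r)$ stacks a basis of the continuous scalar functions of $r$ that are affine on each regime. Any such pair $(\psi,B)$ defines a point of $\mathscr V$. For almost every $\theta$, we have $H^\sigma\psi_1\ne0$ for all $\sigma$. Fix such a $\theta\in\Theta$, and take its stationary solution.

For a matrix function $A$, write $A^*(\zeta)=A(1/\zeta)^\top$. Let $\nu_t\sim_{\text{i.i.d.}}N[0,1]$ be independent of the shocks, and put $\xi_t^\circ=\xi_t+\sqrt\delta\,\nu_t$. Then
\[
u_t:=\psi(L)\xi_t^\circ+B(L)\kappa(r_t)=\eps_t+\sqrt\delta\,\psi(L)\nu_t
\]
is Gaussian, with autocovariance generating function $I_p+\delta\psi\psi^*$.

Consider matrix polynomials $M=\sum_{i=0}^kM_i\zeta^i$ with $M_0$ symmetric. At $M=I_p$, the map $M\mapsto MM^*$ has the derivative $\dot M\mapsto\dot M+\dot M^*$. This is a bijection onto the Laurent polynomials $A=A^*$ of degree at most $k$. By the inverse function theorem, for small $\delta$ there is an $M=I_p+O(\delta)$, smooth in $\delta$, with
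\[
MM^*=I_p+\delta\psi\psi^* .
\]
This $M$ is invertible on the closed unit disc, and $\tilde\eps_t=M(L)^{-1}u_t$ is i.i.d.\ $N[0,I_p]$.

Let $\rho=\det M$, so that $\rho\rho^*=1+\delta\psi^*\psi$. By the Sherman--Morrison formula,
\begin{equation}\label{eq:Minv}
M^{-1}=M^*(MM^*)^{-1}=M^*-\delta M^*\psi\psi^*/(\rho\rho^*).
\end{equation}
Define
\[
\tilde\psi:=\rho M^{-1}\psi=M^*\psi/\rho^* .
\]
The first expression is a polynomial, and the second is $O(|\zeta|^k)$ at infinity. So $\tilde\psi$ is a polynomial of degree at most $k$.

Next write $\psi^*B/\rho=P_-+P_+$, where $P_-$ is the principal part at $\zeta=0$. Then $P_+$ is analytic on the closed unit disc. Using \eqref{eq:Minv}, define
\[
\tilde B:=M^*B-\delta\tilde\psi P_-=M^{-1}B+\delta\tilde\psi P_+ .
\]
The first expression is a Laurent polynomial with no power above $k$, and the second is analytic at $0$. So $\tilde B$ is also a polynomial of degree at most $k$.

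With $\tilde\xi_t=\rho(L)^{-1}\xi_t^\circ-\delta P_+(L)\kappa(r_t)$, these definitions give
\[
\tilde\psi(L)\tilde\xi_t+\tilde B(L)\kappa(r_t)=M(L)^{-1}u_t=\tilde\eps_t .
\]
The pair $(\tilde\psi,\tilde B)$ defines a point $\tilde\theta_\delta\in\mathscr V$ that is continuous in $\delta$ and equals $\theta$ at $\delta=0$. For small $\delta$ it lies in $\Theta$, and so is a stable model. The process $(r_t,\tilde\xi_t)$ is a stationary solution of that model, and hence the only one. It has the same $y_t$ as the original model.

Finally, the constant terms of $\tilde\psi$ and $\tilde B$ give
\[
\tilde f_0(r,\xi)=M_0^{-1}f_0\bigl(r,\ \rho(0)[\xi+\delta P_+(0)\kappa(r)]\bigr).
\]
So $\tilde h(w)=h(M_0w)$ and $\tilde H^\sigma=H^\sigma M_0$. The constant term of $MM^*$ gives $M_0M_0^\top=I_p+\delta\sum_i\psi_i\psi_i^\top+O(\delta^2)$. Hence
\[
\frac{\mathrm d}{\mathrm d\delta}\tr\tilde\Omega^\sigma\Big|_{\delta=0}=\sum_{i=0}^k\|H^\sigma\psi_i\|^2>0
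\]
for every $\sigma$, and each trace is strictly increasing for small $\delta$. The number $\max_\sigma\tr\Omega^\sigma$ is the essential supremum of $\tr(Dh\,Dh^\top)$, which is preserved by \eqref{eq:equiv}. So no two members of the path are equivalent.\qed

\end{document}
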